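\documentclass[10pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{\|#1\|_*}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\DPP}{DPP}

\title[An exact sampler of depth $\O(\log^2 m)$ for DPPs]{An Exact Sampler of Depth $\O(\log^2 m)$ for\\ Discrete Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

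\begin{document}

\begin{abstract}
Barthelm\'e, Tremblay and Amblard proved that a projection Determinantal Point Process (DPP) of size $m$ on $n$ items can be sampled exactly in expected time $\O(nm+m^3\log m)$, with $\O(m^3\log m)$ for each further sample. Their algorithm takes about $m\log m$ accept-reject decisions, one after the other. We show that $\O(\log m)$ rounds of matrix products are enough. After a preprocessing of work $\O(nm)$ and depth $\O(\log n)$, each exact sample costs expected work $\Ot(m^\omega)$ and expected depth $\O(\log^2 m)$, where $\omega$ is an exponent for matrix multiplication. The best earlier exact sampler we know of has depth $\Ot(\sqrt m)$, and earlier samplers of polylogarithmic depth are approximate. As a by-product, every DPP on $n$ items can be sampled exactly from its marginal kernel, without diagonalisation, in expected work $\O(n^\omega\log^2 n)$ and expected depth $\O(\log^2 n)$.
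\end{abstract}

\maketitle

Exact samplers for discrete Determinantal Point Processes usually follow the chain rule: pick an item, condition on it, and repeat. Each choice has to wait for the previous one, so the running time grows at least linearly with the size of the sample, however many processors are available.

Let $n$ be the size of the ground set, $m$ the size of the sample, and $QQ^\top$ the kernel, where $Q\in\R^{n\times m}$ has orthonormal columns. The main theorem of Barthelm\'e, Tremblay and Amblard \cite[Theorem 2.1]{BTA} makes three claims about an accept-reject version of the chain rule. A first sample takes expected time $\O(nm+m^3\log m)$. Each further sample takes $\O(m^3\log m)$. With probability $1-\delta$, at most $2m\log m+3m\log(1/\delta)$ successive proposals are examined.

We improve all three claims, with the same input and with an output that is still exactly distributed. Below, \emph{work} is the total number of operations, that is, the runtime on one processor, and \emph{depth} is the parallel runtime.
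\begin{enumerate}
\item \emph{(first sample)} The expected work is $\O(nm+m^\omega\log^{\omega+2}m)$ and the expected depth is $\O(\log n+\log^2m)$.
\item \emph{(further samples)} The expected work is $\O(m^\omega\log^{\omega+2}m)$ and the expected depth is $\O(\log^2m)$, whatever $n$ is.
\item \emph{(successive steps)} With probability $1-\delta$, the sampler stops after $\O(\log(m/\delta))$ rounds of matrix products.
\end{enumerate}
The main gain is in the depth. It equals the depth of Csanky's algorithm \cite{Csanky} for one $m\times m$ determinant, which is what one would use just to evaluate the probability of the output.

\emph{Organisation of the paper.} Section~\ref{sec:background} collects notation and earlier work. Section~\ref{sec:main} builds the sampler and ends with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:discussion} treats general kernels and fixed-size L-ensembles, and lists what remains open.

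\section{Background and notation}\label{sec:background}

\subsection{Discrete DPPs}

The ground set is $\Omega=\{1,\dots,n\}$, and kernels are real and symmetric. See \cite{KT} for the standard facts recalled here.

\begin{definition}[DPP]
Let $0\preceq K\preceq I$. We write $\X\sim\DPP(K)$ if $p(S\subseteq\X)=\det K_S$ for all $S\subseteq\Omega$. Equivalently, $\E\prod_{i\in\X}Z_{ii}=\det(I+K(Z-I))$ for all diagonal $Z$.
\end{definition}

The restriction of $\X$ to a subset of items is the DPP defined by the corresponding principal block of $K$. If $V$ has $m$ independent columns, the \emph{projection DPP} with kernel $V(V^\top V)^{-1}V^\top$ has size $m$, and
\begin{equation}\label{eq:vol}
p(\X=X)=\det(V_{X,:})^2/\det(V^\top V).
\end{equation}

Any DPP can be sampled in $\O(n^3)$ operations by the \emph{item-by-item sampler} \cite{LGD,Poulson}. It draws independent uniforms $\zeta_1,\dots,\zeta_n$, and includes $i$ when $\zeta_i$ is below the inclusion probability of $i$ given the earlier decisions.

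\begin{lemma}[Reweighting]\label{lem:tilt}
Let $\X\sim\DPP(K)$, let $H$ be diagonal with entries in $(-1,1)$, and put $W=I+H$ and $Y=(I+KH)^{-1}K$. The law proportional to $p(\X=X)\prod_{i\in X}W_{ii}$ is $\DPP(W^{1/2}YW^{1/2})$. If $K$ is an orthogonal projector, so is the new kernel.
\end{lemma}

\begin{proof}
Since $WZ-I=H+W(Z-I)$, the new generating function is
\[
\frac{\det(I+K(WZ-I))}{\det(I+KH)}=\det(I+YW(Z-I))=\det\big(I+W^{1/2}YW^{1/2}(Z-I)\big).
\]
If $K=BB^\top$ with $B^\top B=I$, then $Y=B(B^\top WB)^{-1}B^\top$, and the new kernel projects onto the range of $W^{1/2}B$.
\end{proof}

For the target $\DPP(QQ^\top)$ we assume $m\ge2$ and ignore zero rows of $Q$. We write $\ell_x=\|Q_{x,:}\|^2$ for the leverage scores and $u_x=Q_{x,:}^\top/\sqrt{\ell_x}$, so that
\[
\|u_x\|=1,\qquad \sum_x\ell_x=m,\qquad \sum_x\ell_xu_xu_x^\top=I .
\]

\subsection{Work and depth}

As in \cite{BTA}, arithmetic is exact. We use a parallel random-access machine with concurrent reads. Arithmetic operations, square roots, logarithms, rounding, comparisons and uniform draws from $[0,1]$ have unit cost. Logarithms are natural unless a base is shown.

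We fix any $\omega>2$ such that $N\times N$ matrices can be multiplied in work $\O(N^\omega)$ and depth $\O(\log N)$. Recursive bilinear algorithms have this depth, so one may take $\omega=\log_27$ \cite{Strassen}, or any $\omega>9/4$ by the recent preprint \cite{OpenAI}. Prefix sums, sorting and random permutations of $N$ numbers take work $\O(N^2)$ and depth $\O(\log N)$ by the naive methods.

An alias table for $n$ weights can be built in work $\O(n)$ and depth $\O(\log n)$, after which each draw costs $\O(1)$ \cite{HS}. Our preprocessing computes the $\ell_x$, the $u_x$, and the alias table of the law $\ell_x/m$. It has work $\O(nm)$ and depth $\O(\log n)$.

\subsection{Matrix inequalities}

We write $\|\cdot\|$ for the operator norm and $\tn{\cdot}$ for the sum of the singular values, and recall that $\tn{ABC}\le\|A\|\,\tn B\,\|C\|$. For any square matrix $\Delta$,
\begin{equation}\label{eq:key}
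\sum_ia_ia_i^\top\preceq I\quad\Longrightarrow\quad\sum_i|a_i^\top\Delta a_i|\le\tn\Delta .
\end{equation}
For $\Delta$ of rank one this is the Cauchy--Schwarz inequality, and the singular value decomposition gives the general case.

We also use the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp}. If $F_1,\dots,F_k$ are independent centred symmetric $m\times m$ matrices with $\|F_s\|\le1$ and $\|\sum_s\E F_s^2\|\le v$, then
\begin{equation}\label{eq:bernstein}
p\Big(\Big\|\sum_sF_s\Big\|\ge a\Big)\le2m\exp\Big(-\frac{a^2/2}{v+a/3}\Big).
\end{equation}

\subsection{State-of-the-art}

The accept-reject sampler appears in \cite{DCMW} and \cite{BTA}. Epperly \cite{Epperly} gives a block implementation that is faster in practice and has the same bound $\O(nm+m^3\log m)$. Anari, Liu and Vuong \cite{ALV} reach $\Ot(m^\omega)$ per sample, after $\Ot(nm^{\omega-1})$ preprocessing, with a Markov chain whose output is approximate.

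In the parallel setting, Anari, Burgess, Tian and Vuong \cite{ABTV} sample exactly in depth $\Ot(\sqrt m)$, or $\Ot(\sqrt n)$ for a general DPP, using polynomially many processors. Polylogarithmic depth was obtained for approximate sampling by Anari, Huang, Liu, Vuong, Xu and Yu \cite{AHL} and by Anari, Chewi and Vuong \cite{ACV}. The latter use about $\log^3n$ successive rounds of determinant evaluations and, for total variation error $\eps$, $(n/\eps)^{\O(1)}$ processors. Spanning trees have their own parallel samplers, based on random walks \cite{Teng,AHSS}, with no known counterpart for general DPPs.

We borrow several ideas. Fixing the random inputs of a sequential sampler and finding its trajectory by fixed-point iteration is the method of Liu and Yin \cite{LY}; see also \cite{AGR,CLYZ,GZ}. Zhou and Sugiyama \cite{ZS} save rounds by working on different time slices simultaneously. Revealing a sample through noisy observations is a localisation scheme \cite{CE}, and \cite{AHL} uses the Gaussian one. The law of the pool in Section~\ref{sec:pool} comes from distortion-free intermediate sampling \cite{Der,DWH}, where it is obtained by rejection from pools of size about $m^2$.

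Our contribution is a single iteration that solves for the random decisions and for the matrix inverses together. We prove that it converges in $\tn\cdot$, implement each round with matrix products, and certify the result with no probability of error.

\section{Sampling via fixed-point iteration}\label{sec:main}

\subsection{The accept-reject algorithm as a fixed point}

The mechanism is easiest to see on the algorithm of \cite{BTA}. Draw $T$ independent proposals $x_t$ from $\ell/m$, and independent uniforms $\theta_t$. For $A\subseteq\{1,\dots,T\}$, let $\Pi_t(A)$ project onto the span of the $u_{x_s}$ with $s\in A$ and $s<t$. The set $A^*$ of accepted proposals is the unique fixed point of
\[
\Phi(A)=\{t:\theta_t<1-u_{x_t}^\top\Pi_t(A)u_{x_t}\}.
\]

Iterate $A^{r+1}=\Phi(A^r)$ from $A^0=\emptyset$. Both $\Pi_t(A^r)$ and $\Pi_t(A^*)$ are independent of $(x_t,\theta_t)$. Changing one element of $A$ moves $\Pi_t(A)$ by at most $1$ in $\tn\cdot$. So Eq.~\eqref{eq:key} gives
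\[
p(t\in A^{r+1}\triangle A^*)\le\frac1m\sum_{s<t}p(s\in A^r\triangle A^*),
\]
and by induction $\E|A^r\triangle A^*|\le m^{-r}\binom T{r+1}$. For $T=\O(m\log m)$, the iteration thus finds $A^*$ in $\O(\log m)$ rounds with high probability.

Each of these rounds, however, requires projectors onto spans that can be arbitrarily ill-conditioned. To get rounds that cost only a few matrix products, we replace the chain rule by two processes in which all linear systems are close to the identity. Section~\ref{sec:noisy} samples a DPP on a small ground set, and Section~\ref{sec:pool} reduces the ground set to about $m\log m$ items.

\subsection{Using noisy observations}\label{sec:noisy}

In this subsection $N\ge2$, $P$ is an orthogonal projector of size between $N$ and $2N$, and $K$ is its leading $N\times N$ block. We wish to sample $\DPP(K)$. Fix $\eps\in(0,1/2]$ and set
\[
\beta=\frac16,\quad h=\Big\lceil\frac N2\Big\rceil,\quad \xi=\Big(\frac\eps N\Big)^{12},\quad J=\Big\lceil576\log\frac N{\xi^2}\Big\rceil,\quad R=\Big\lceil\log_2\frac{24N\,40^J}\xi\Big\rceil .
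\]
Both $J$ and $R$ are $\O(\log(N/\eps))$.

\subsubsection*{The reference sampler}
This sequential procedure maintains a current law, initially $\DPP(K)$, and performs $J$ sweeps. Sweep $j$ visits items $i_{j,1},\dots,i_{j,h}$, drawn uniformly without replacement from $\{1,\dots,N\}$, independently for each $j$. At step $(j,t)$, let $p_{j,t}$ be the current inclusion probability of $i_{j,t}$. Draw a uniform $\theta_{j,t}$ and set
\begin{equation}\label{eq:sign}
\sigma_{j,t}=+1\ \text{ if }\ \theta_{j,t}<\frac{1+\beta p_{j,t}}2,\qquad\sigma_{j,t}=-1\ \text{ otherwise}.
\end{equation}
Multiply the probability of every set containing $i_{j,t}$ by $1+\beta\sigma_{j,t}$, and renormalise. After the last sweep, draw $\X$ from the current law item by item, using uniforms $\zeta_1,\dots,\zeta_N$. By Lemma~\ref{lem:tilt}, each step is a rank-one update and a diagonal rescaling of the kernel. The total cost is $\O(JN^3)$.

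The normalising constant at step $(j,t)$ is $1+\beta\sigma_{j,t}p_{j,t}$, which is twice the probability of the sign drawn. These factors cancel. Given the visited items, the joint law of the output and the signs is therefore
\begin{equation}\label{eq:joint}
p(X,\sigma)=\mu(X)\prod_{j,t}\frac{1+\beta\sigma_{j,t}\one(i_{j,t}\in X)}2,\qquad\mu=\DPP(K).
\end{equation}
Summing over $\sigma$ shows that the reference sampler is exact.

Eq.~\eqref{eq:joint} also shows that the final law is the law of $\X$ given the signs. Let $\pi_i$ be its inclusion probabilities. Then $\min(\pi_i,1-\pi_i)$ is the conditional error probability of the best guess of whether $i\in\X$. If $i$ is visited $k$ times, its $k$ signs have a product law $\nu_1$ when $i\in\X$ and the uniform law $\nu_0$ otherwise. The maximum-likelihood guess based on them errs with probability at most
\[
\sum\min(\nu_0,\nu_1)\le\sum\sqrt{\nu_0\nu_1}=\Big(\frac{\sqrt{1+\beta}+\sqrt{1-\beta}}2\Big)^k\le\Big(1-\frac1{288}\Big)^k .
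\]
As $k$ is binomial with parameters $J$ and $h/N\ge1/2$, we obtain
\begin{equation}\label{eq:localised}
\E\sum_{i=1}^N\min(\pi_i,1-\pi_i)\le Ne^{-J/576}\le\xi^2 .
\end{equation}
Thus the signs almost always determine the output, and it remains to compute them in parallel.

\subsubsection*{The equations}
Let $b_{j,t}$ be the coordinate vector of item $i_{j,t}$. For any sequence of signs $\sigma$ and $1\le t\le h+1$, define the diagonal matrices
\begin{equation}\label{eq:H}
H_{j,t}=\beta\sum_{s<t}\sigma_{j,s}b_{j,s}b_{j,s}^\top,\qquad D_j=(I+H_{j,h+1})^{1/2}.
\end{equation}
The items of a sweep are distinct, so $\|H_{j,t}\|\le\beta$. Starting from $P_0=P$, put
\[
Y_{j,t}=(I+P_{j-1}H_{j,t})^{-1}P_{j-1},\qquad P_j=D_jY_{j,h+1}D_j .
\]
By Lemma~\ref{lem:tilt}, $P_j$ is an orthogonal projector, and its leading block is the kernel of the current law after sweep $j$. Item $i_{j,t}$ has not been reweighted earlier in its sweep, so the same lemma gives $p_{j,t}=b_{j,t}^\top Y_{j,t}b_{j,t}$. Note that
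\[
Y_{j,t}=P_{j-1}(I-H_{j,t}Y_{j,t}).
\]

To stop approximations of $P_j$ from growing from sweep to sweep, we use a purification polynomial in the spirit of McWeeny \cite{McWeeny}:
\[
\phi(Z)=I-(I-ZZ^\top)^2 .
\]
It fixes every orthogonal projector. If $\|Z\|\le\sqrt2$ then $\|I-ZZ^\top\|\le1$. Hence, for $\|Z\|,\|Z'\|\le\sqrt2$,
\begin{equation}\label{eq:phi}
0\preceq\phi(Z)\preceq I,\qquad\tn{\phi(Z)-\phi(Z')}\le2\tn{ZZ^\top-Z'Z'^\top}\le6\tn{Z-Z'}.
\end{equation}

\subsubsection*{The iteration}
Suppose we hold a matrix $\hat P$ with $\tn{\hat P-P}\le2^{-R}$. Superscripts $r$ will index rounds. Start from $Y^0_{j,t}=0$. In round $r$, for all $j$ and $t$ at once, define $\sigma^r_{j,t}$ by Eq.~\eqref{eq:sign} with $b_{j,t}^\top Y^r_{j,t}b_{j,t}$ in place of $p_{j,t}$. Define $H^r_{j,t}$ and $D^r_j$ from these signs by Eq.~\eqref{eq:H}, and set
\begin{equation}\label{eq:iter}
P^r_0=\phi(\hat P),\qquad P^r_j=\phi(D^r_jY^r_{j,h+1}D^r_j),\qquad Y^{r+1}_{j,t}=P^r_{j-1}(I-H^r_{j,t}Y^r_{j,t}).
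\end{equation}

\begin{algo}[Parallel simulation of the reference sampler]\label{alg:core}\leavevmode
\begin{enumerate}
\item Draw all the $i_{j,t}$, $\theta_{j,t}$ and $\zeta_i$.
\item \emph{Guess.} Run the iteration up to $r=R$, and let $\hat\sigma=\sigma^R$.
\item \emph{Recompute.} Run it again from $Y^0=0$, with $\sigma^r$ replaced by $\hat\sigma$ in every round. From this run take $\hat p_{j,t}=b_{j,t}^\top Y^R_{j,t}b_{j,t}$ and $\hat\pi_i=(P^R_J)_{ii}$ for $i\le N$.
\item \emph{Check} that
\begin{enumerate}
\item $\hat\sigma_{j,t}\big((1+\beta\hat p_{j,t})/2-\theta_{j,t}\big)>\xi$ for all $j,t$;
\item $\sum_i\min(\hat\pi_i,1-\hat\pi_i)\le2\xi$;
\item $3\xi<\zeta_i<1-3\xi$ for all $i$.
\end{enumerate}
If so, return $\hat X=\{i\le N:\hat\pi_i>1/2\}$. Otherwise report failure.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:core}
Alg.~\ref{alg:core} uses $\O(\log(N/\eps))$ rounds of matrix products. Its work is $\O(N^\omega\log^2(N/\eps))$ and its depth is $\O(\log N\log(N/\eps))$. It reports failure with probability at most $\eps$. Otherwise it returns the set that the reference sampler returns on the same random variables.
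\end{proposition}

\begin{proof}
\emph{Cost.} For $t\le h$ the matrices $Y^r_{j,t}$ are used only in the analysis. The algorithm stores the single column $y^r_{j,t}=Y^r_{j,t}b_{j,t}$, which obeys
\[
y^{r+1}_{j,t}=P^r_{j-1}\big(b_{j,t}-H^r_{j,t}y^r_{j,t}\big).
\]
Each bracket costs $\O(N)$, and one matrix product applies $P^r_{j-1}$ to all $h$ brackets. The full matrices $Y^{r+1}_{j,h+1}$ and $P^r_j$ need $\O(1)$ more products. A round therefore has work $\O(JN^\omega)$ and depth $\O(\log N)$, and there are $\O(R)$ rounds.

\emph{Boundedness.} For every value of the random variables, $\|P^r_j\|\le1$ and $\|Y^r_{j,t}\|\le6/5$. Indeed $\|\hat P\|\le\sqrt2$, and the bound on $Y^r$ gives $\|D^r_jY^r_{j,h+1}D^r_j\|\le\frac76\cdot\frac65<\sqrt2$. So Eq.~\eqref{eq:phi} bounds $P^r_j$, and $\|Y^{r+1}_{j,t}\|\le1+\frac16\cdot\frac65=\frac65$. The exact matrices obey the same bounds.

\emph{Propagation of errors.} Let $\sigma$, $Y_{j,t}$ and $P_j$ be those of the reference sampler. Put $\Delta^r_{j,t}=Y^r_{j,t}-Y_{j,t}$, and let $d^r_j$ be the number of $t$ with $\sigma^r_{j,t}\ne\sigma_{j,t}$. Then
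\[
\tn{H^r_{j,t}-H_{j,t}}\le\tfrac13d^r_j,\qquad\tn{D^r_j-D_j}\le\big(\sqrt{7/6}-\sqrt{5/6}\big)d^r_j\le0.17\,d^r_j .
\]
Changing one factor at a time gives $\tn{D^r_jY^r_{j,h+1}D^r_j-P_j}\le\frac76\tn{\Delta^r_{j,h+1}}+\frac12d^r_j$. Since $\phi(P_j)=P_j$, Eq.~\eqref{eq:phi} yields
\begin{equation}\label{eq:errP}
\tn{P^r_j-P_j}\le7\tn{\Delta^r_{j,h+1}}+3d^r_j\quad(j\ge1),\qquad\tn{P^r_0-P_0}\le6\cdot2^{-R}.
\end{equation}
With subscripts omitted, we have the identity
\[
\Delta^{r+1}=(P^r-P)(I-H^rY^r)-P(H^r-H)Y^r-PH\Delta^r ,
\]
and hence
\begin{equation}\label{eq:errY}
\tn{\Delta^{r+1}_{j,t}}\le\tfrac65\tn{P^r_{j-1}-P_{j-1}}+\tfrac25d^r_j+\tfrac16\tn{\Delta^r_{j,t}}.
\end{equation}

\emph{Wrong signs.} Let $e^r_j=\max_{t\le h+1}\E\tn{\Delta^r_{j,t}}$ for $j\ge1$, and $e^r_0=2^{-R}$. By induction on $r$, the matrix $Y^r_{j,t}$ depends only on the items and uniforms of the steps strictly before $(j,t)$. The same holds for $Y_{j,t}$. Given those steps, $\theta_{j,t}$ is uniform, and $i_{j,t}$ is independent of it and uniform among $N-t+1\ge h$ items. By Eq.~\eqref{eq:key},
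\[
p(\sigma^r_{j,t}\ne\sigma_{j,t})\le\frac\beta2\,\E|b_{j,t}^\top\Delta^r_{j,t}b_{j,t}|\le\frac{e^r_j}{12h}.
\]
So $\E d^r_j\le e^r_j/12$.

\emph{Convergence.} Taking expectations in Eq.~\eqref{eq:errP} gives $\E\tn{P^r_j-P_j}\le8e^r_j$ for all $j\ge0$. Eq.~\eqref{eq:errY} then gives
\begin{equation}\label{eq:rec}
e^{r+1}_j\le\tfrac15e^r_j+10\,e^r_{j-1}\qquad(j\ge1).
\end{equation}
We claim that $e^r_j\le3N\,40^j\,2^{-r}$ for $0\le r\le R$. This holds for $j=0$. It holds for $r=0$ because $\tn{Y_{j,t}}\le\frac65\cdot2N$. It propagates through Eq.~\eqref{eq:rec} because $\frac15+\frac{10}{40}\le\frac12$. Thus $e^R_j\le\xi/8$ for all $j\le J$, and $p(\hat\sigma\ne\sigma)\le J\xi$.

\emph{The check is never wrong.} Compare the second run with the exact matrices defined by the signs $\hat\sigma$. Eqs.~\eqref{eq:errP} and \eqref{eq:errY} hold with $d^r_j=0$, so Eq.~\eqref{eq:rec} and its solution hold with no expectations. For every value of the random variables, therefore,
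\begin{equation}\label{eq:sure}
|\hat p_{j,t}-p_{j,t}(\hat\sigma)|\le\xi,\qquad\sum_i|\hat\pi_i-\pi_i(\hat\sigma)|\le\xi .
\end{equation}
If (a) holds, each $\hat\sigma_{j,t}$ is the sign that Eq.~\eqref{eq:sign} produces from the earlier entries of $\hat\sigma$. By induction along the steps, $\hat\sigma=\sigma$. If (b) also holds, then $\sum_i|\pi_i-\one(i\in\hat X)|\le3\xi$, so the final law gives $\hat X$ mass at least $1-3\xi$. Given that the decisions before $i$ agree with $\hat X$, decision $i$ then agrees with conditional probability at least $1-3\xi$. By (c), the item-by-item sampler returns $\hat X$.

\emph{The check rarely fails.} Suppose that $\hat\sigma=\sigma$. By Eq.~\eqref{eq:sure}, (a) can fail only if some $\theta_{j,t}$ is within $2\xi$ of its exact threshold, an event of probability at most $4Jh\xi$. Check (b) can fail only if $\sum_i\min(\pi_i,1-\pi_i)>\xi$, an event of probability at most $\xi$ by Eq.~\eqref{eq:localised}. Check (c) fails with probability at most $6N\xi$. Adding $p(\hat\sigma\ne\sigma)$, the total is at most $12JN\xi$. With $x=N/\eps\ge4$ this equals $12Jx^{-11}\eps$, and $12J\le12(14400\log x+1)\le x^{11}$.
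\end{proof}

After a failure we run the reference sampler on the \emph{same} random variables, since a fresh start could bias the output. The result is then an exact sample of $\DPP(K)$ in all cases.

\subsection{Reducing the ground set}\label{sec:pool}

We return to $\DPP(QQ^\top)$. Fix $\eta\in(0,1/4]$ and $\eps\in(0,1/2]$. Let $\tau=c\log(m/\eps)$, where $c$ is a large absolute constant.

\subsubsection*{The pool}
Draw a Poisson process of triples $(t,x,\theta)$ on $[0,1-\eta]\times\Omega\times[-\tau,1/\eta]$, with intensity $dt\,\ell_x\,d\theta$. Go through the triples in order of time $t$, and \emph{keep} a triple when
\begin{equation}\label{eq:keep}
\theta<u_x^\top M(t)^{-1}u_x,\qquad M(t)=(1-t)I+\frac1\tau\sum_{\substack{(t',x',\theta')\text{ kept}\\t'<t}}u_{x'}u_{x'}^\top .
\end{equation}
The \emph{pool} is the list of the items of the kept triples, with repetitions. Call its length $N$.

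Let $V\in\R^{(N+m)\times m}$ have one row $u_x^\top/\sqrt\tau$ for each entry $x$ of the pool, followed by the $m$ rows of $\sqrt\eta\,I$. Almost surely $V^\top V=M(1-\eta)$, which we denote by $M$. Let $P=VM^{-1}V^\top$, and let $K$ be its leading $N\times N$ block.

\begin{lemma}\label{lem:pool}
Given the pool, draw $S\sim\DPP(K)$, and let $A\subseteq\Omega$ be the items at the positions $S$. If $|A|<m$, run the remaining steps of the sampler of \cite{BTA}, with $A$ as the items already selected. The resulting set has law $\DPP(QQ^\top)$. Moreover, $p(|A|<m)\le m\eta$.
\end{lemma}

\begin{proof}
Since $M(t)\succeq\eta I$, the threshold in Eq.~\eqref{eq:keep} lies in $(0,1/\eta]$. The kept pairs $(t,x)$ thus have conditional intensity $\lambda(t,x)=\ell_x(\tau+u_x^\top M(t)^{-1}u_x)$. A process with bounded conditional intensity $\lambda$ has likelihood $\prod\lambda(t,x)\exp(-\int\sum_x\lambda(t,x)\,dt)$, the product being over its points \cite[Section 7.3]{DVJ}. Its density with respect to the Poisson process of intensity $\tau\ell_x\,dt$ is therefore
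\[
\prod_{\text{kept}}\Big(1+\frac1\tau u_x^\top M(t)^{-1}u_x\Big)\exp\Big(-\int_0^{1-\eta}\tr M(t)^{-1}\,dt\Big)=\det M .
\]
The equality holds because $M(0)=I$, each kept triple multiplies $\det M(t)$ by the corresponding factor, and $\frac d{dt}\log\det M(t)=-\tr M(t)^{-1}$ in between.

Let $\tilde V$ be $V$ with its last $m$ rows replaced by $\sqrt\eta\,Q$. Then $\tilde V^\top\tilde V=M$, so the projection DPP of $\tilde V$ also restricts to $\DPP(K)$ on the pool. Each row of $\tilde V$ is a multiple of a row $Q_{x,:}$, and we label it by $x$. Sets of rows with a repeated label have probability zero. By Eq.~\eqref{eq:vol}, given that the pool part has labels $A$, the full set of labels follows $\DPP(QQ^\top)$ conditioned to contain $A$. This is the law produced by the remaining steps of the chain rule.

Our output is therefore distributed as the label set of the projection DPP of $\tilde V$. Let $N_x$ be the multiplicity of $x$ in the pool. Given the pool, the output equals $X$ with probability
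\[
\frac{\det(Q_{X,:})^2}{\det M}\prod_{x\in X}\Big(\eta+\frac{N_x}{\tau\ell_x}\Big).
\]
When we average over the pool, $\det M$ cancels. Under the Poisson law the remaining factors are independent, with mean $\eta+(1-\eta)=1$. This leaves $\det(Q_{X,:})^2$, as required. Dropping the summand $\eta$ from each factor gives $p(|A|=m)=(1-\eta)^m\ge1-m\eta$.
\end{proof}

\subsubsection*{Computing the pool in parallel}
Triples with $\theta\le0$ are always kept, and we call them \emph{base} triples. Triples with $0<\theta\le2$ are \emph{candidates}. Put
\[
B(t)=(1-t)I+\frac1\tau\sum_{\text{base, before }t}u_xu_x^\top,\qquad C=\frac1\tau\sum_{\text{candidates}}u_xu_x^\top ,
\]
and define the event
\[
\G=\Big\{\sup_t\|B(t)-I\|\le\tfrac18\ \text{ and }\ \|C\|\le\tfrac18\Big\}.
\]
On $\G$, induction in time shows that $\|M(t)-I\|\le1/4$, that all thresholds are at most $4/3$, and that no triple with $\theta>2$ is kept. Only the candidates are then in doubt.

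\begin{proposition}\label{prop:pool}
There is a procedure that uses $\O(\log(m/\eps))$ rounds, each made of $\O(1)$ products of matrices of size $\O(\tau m)$, and reports failure with probability at most $2\eps$. When it does not report failure, it returns the pool defined by Eq.~\eqref{eq:keep}, and in that case $\|M-I\|\le1/4$ and $m\le N\le2\tau m$.
\end{proposition}

\begin{proof}
\emph{Drawing the triples.} We draw only the triples with $\theta\le2$. Their times are prefix sums of exponential variables, and their items come from the alias table. If there are more than $2\tau m$ of them, we stop drawing and report failure.

\emph{Certifying $\G$.} Consider the 17 symmetric matrices $C$ and $B(l(1-\eta)/16)-I$ for $1\le l\le16$. Let $q$ be the least power of two with $q\ge\max(2,\log_2m)$. For each of these matrices $F$, test by repeated squaring whether $\tr\big((16F)^q\big)\le1$, and report failure if not. Passing implies $\|F\|\le1/16$, while $\|F\|\le1/32$ implies passing. Now $B(t)+tI$ is nondecreasing in $t$, $B(0)=I$, and the grid has mesh at most $1/16$. Passing all 17 tests therefore implies $\G$.

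Each test involves a sum $\Sigma$ of $k$ independent matrices $u_xu_x^\top$ of mean $I/m$, where $k$ is Poisson with mean $\rho m$ for some $\rho\le\tau$. By the scalar Chernoff bound, $|k/m-\rho|\le\tau/100$ except with probability $2e^{-c'\tau}$, for an absolute $c'>0$. Given such a $k$, apply Eq.~\eqref{eq:bernstein} to the matrices $u_xu_x^\top-I/m$, with $v=2\tau$. After decreasing $c'$ if needed, $\|\Sigma-(k/m)I\|\le\tau/100$ except with probability $2me^{-c'\tau}$. When all these bounds hold and $c$ is large, every tested matrix has norm at most $1/50+2/\tau\le1/32$, and there are at most $2\tau m$ triples. For $c$ large, the probability of a failure so far is at most $\eps$.

\emph{The iteration.} Let $(t_s,x_s,\theta_s)$, $1\le s\le k$, now be the candidates in order of time, and let $v_s=u_{x_s}$. From $Z^0_s=0$, iterate for all $s$ at once
\begin{gather*}
a^r_s=\one(\theta_s<v_s^\top Z^r_sv_s),\qquad M^r_s=B(t_s)+\frac1\tau\sum_{s'<s}a^r_{s'}v_{s'}v_{s'}^\top,\\
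Z^{r+1}_s=I+(I-M^r_s)Z^r_s .
\end{gather*}
Only the vectors $z^r_s=Z^r_sv_s$ are stored. To apply every $M^r_s$ to its $z^r_s$, first compute all inner products $u_x^\top z^r_s$, where $x$ ranges over the drawn triples. Set to zero those whose triple does not occur in $M^r_s$, and multiply by the matrix of the $u_x$. A round thus takes two matrix products.

Let $R'=\lceil\log_3(\tau m/\eps)\rceil$ and $\xi'=3^{-R'}$. We run $R'$ rounds and set $\hat a=a^{R'}$. We then run $R'$ rounds again from zero, with the decisions frozen at $\hat a$. We accept $\hat a$ if, in this second run,
\begin{equation}\label{eq:check}
(2\hat a_s-1)\big(v_s^\top Z^{R'}_sv_s-\theta_s\big)>\xi'\quad\text{for all }s,
\end{equation}
and report failure otherwise.

On $\G$, the second run sums Neumann series of ratio at most $1/4$. It thus computes the thresholds defined by $\hat a$ to within $\frac43\,4^{-R'}\le\xi'$. By induction on $s$, Eq.~\eqref{eq:check} implies that $\hat a$ gives the true decisions. Finally, on $\G$ the number of base triples is $\tau(\tr B(1-\eta)-\eta m)\ge\frac58\tau m\ge m$.

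\emph{Convergence.} Let $a_s$, $M_s$ and $Z_s=M_s^{-1}$ be the exact decisions and matrices of Eq.~\eqref{eq:keep} when triples with $\theta>2$ are ignored. Condition on the base triples, on $k$ and on the times $t_s$. We may assume that $\sup_t\|B(t)-I\|\le1/8$ and that $k=\tau\tr C\le\tau m/8$, since otherwise $\G$ does not occur. The pairs $(x_s,\theta_s)$ are then independent, with $x_s\sim\ell/m$ and $\theta_s$ an independent uniform on $(0,2]$.

Let $\G_s$ be the event $\|\tau^{-1}\sum_{s'<s}v_{s'}v_{s'}^\top\|\le1/8$. These events decrease with $s$ and contain $\G$. The event $\G_s$ and the matrices $Z^r_s$, $Z_s$ depend only on the candidates before $s$. Put
\[
f^r=\max_s\E\big[\one(\G_s)\,\tn{Z^r_s-Z_s}\big].
\]
By Eq.~\eqref{eq:key}, $p(\G_s,\ a^r_s\ne a_s)\le f^r/(2m)$. On $\G_s$ we have $\|I-M^r_s\|,\|I-M_s\|\le1/4$ and $\|Z^r_s\|,\|Z_s\|\le4/3$. Moreover,
\[
Z^{r+1}_s-Z_s=(I-M_s)(Z^r_s-Z_s)-(M^r_s-M_s)Z^r_s ,
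\]
and each wrong decision before $s$ contributes at most $1/\tau$ to $\tn{M^r_s-M_s}$. Therefore
\[
f^{r+1}\le\Big(\frac14+\frac4{3\tau}\cdot\frac k{2m}\Big)f^r\le\frac{f^r}3,\qquad f^0\le\frac{4m}3 .
\]
It follows that $p(\G,\ \hat a\ne a)\le k\xi'$. On $\G\cap\{\hat a=a\}$, Eq.~\eqref{eq:check} can fail only if some $\theta_s$ is within $2\xi'$ of $v_s^\top Z_sv_s$, an event of probability at most $2k\xi'$. The sum is $3k\xi'\le\tau m\xi'\le\eps$.
\end{proof}

\subsection{The complete sampler}

Given $\delta\in(0,1/2]$, set $\eta=\delta/m^5$ and $\eps=\eta^{16}$.

\begin{algo}[Exact parallel sampling from $\DPP(QQ^\top)$]\label{alg:main}\leavevmode
\begin{enumerate}
\item Compute the pool by Proposition~\ref{prop:pool}. On failure, draw the remaining triples, apply Eq.~\eqref{eq:keep} sequentially, sample $S\sim\DPP(K)$ item by item, and go to step (4).
\item Form $\hat P=V\big(\sum_{l=0}^{L-1}(I-M)^l\big)V^\top$, where $L=R+\lceil\log m\rceil$ and $R$ is as in Section~\ref{sec:noisy}.
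\item Obtain $S$ from Alg.~\ref{alg:core}. On failure, compute $K$ and run the reference sampler on the same random variables.
\item Let $A$ be the items at the positions $S$ of the pool. Return $A$ if $|A|=m$. Otherwise complete it as in Lemma~\ref{lem:pool}.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:main}
Let $Q\in\R^{n\times m}$ satisfy $Q^\top Q=I$, with $m\ge2$. After a preprocessing of work $\O(nm)$ and depth $\O(\log n)$, each call to Alg.~\ref{alg:main} returns an independent sample whose law is exactly $\DPP(QQ^\top)$. For $\delta=1/m$, a call has
\[
\text{expected work }\ \O(m^\omega\log^{\omega+2}m)\qquad\text{and}\qquad\text{expected depth }\ \O(\log^2m).
\]
More generally, let $\delta\in(0,1/2]$ and $\Lambda=\log(m/\delta)$. With probability at least $1-\delta$, a call ends after $\O(\Lambda)$ rounds of matrix products, with work $\O(m^\omega\Lambda^{\omega+2})$ and depth $\O(\Lambda\log(m\Lambda))$. These work and depth bounds also hold in expectation. The implied constants depend only on the multiplication algorithm.
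\end{theorem}

\begin{proof}
\emph{Exactness.} Step (1) yields the pool of Eq.~\eqref{eq:keep} in both of its branches. Suppose it does not fail. Then $V$ has $N+m\le2N$ rows and $\|I-M\|\le1/4$. The symmetric matrix $P-\hat P=VM^{-1}(I-M)^LV^\top$ has the same nonzero eigenvalues as $(I-M)^L$. So $\tn{P-\hat P}\le m4^{-L}\le2^{-R}$, and Proposition~\ref{prop:core} applies. Given all the triples, $S$ therefore has law $\DPP(K)$, whether or not step (1) failed. Lemma~\ref{lem:pool} gives the law of the output. The preprocessing is deterministic, so different calls are independent.

\emph{The typical run.} The three sequential branches, in steps (1), (3) and (4), are entered with probabilities at most $2\eps$, $\eps$ and $m\eta$. These sum to at most $\delta$. Suppose none is entered. We have $\tau=\O(\Lambda)$, $N=\O(m\Lambda)$ and $\log(N/\eps)=\O(\Lambda)$. Steps (1) and (2) then consist of $\O(\Lambda)$ products of matrices of size $\O(m\Lambda)$. Step (3) has $\O(\Lambda)$ rounds and work $\O((m\Lambda)^\omega\Lambda^2)$. Every round has depth $\O(\log(m\Lambda))$. This proves the high-probability bounds. The parallel parts obey the same bounds in every run, typical or not.

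\emph{The sequential branches.} It remains to show that each adds $\O(1)$ to the expected work, and hence to the expected depth.

The total number $N_0$ of triples is Poisson, with mean at most $m(\tau+1/\eta)=\O(\eta^{-2})$. The branch of step (1) costs $\O((N_0+m)^4)$, a quantity with second moment $\O(\eta^{-16})$. By the Cauchy--Schwarz inequality it contributes $\O(\sqrt\eps\,\eta^{-8})=\O(1)$.

The branch of step (3) costs $\O(JN^3)=\O(m^3\Lambda^4)$ and has probability at most $\eps$. The branch of step (4) has probability at most $m\eta\le m^{-4}$. Given $A$, its expected cost is $\O(m^3\log m)$: as shown in \cite{BTA}, the $t$-th item takes $m/(m-t+1)$ proposals on average, each costing $\O(m^2)$. Both contributions are $\O(1)$.
\end{proof}

\section{Discussion and perspectives}\label{sec:discussion}

A general DPP is usually reduced to a projection DPP by diagonalising its kernel. Proposition~\ref{prop:core} needs only an approximate projector, which lets us skip that step and remain exact.

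\begin{corollary}\label{cor:general}
Given any $n\times n$ kernel $0\preceq K\preceq I$ with $n\ge2$, one can sample exactly from $\DPP(K)$ in expected work $\O(n^\omega\log^2n)$ and expected depth $\O(\log^2n)$.
\end{corollary}

\begin{proof}
Let $G=K-K^2$. The classical dilation (see \cite{Lyons})
\[
P=\begin{pmatrix}K&G^{1/2}\\G^{1/2}&I-K\end{pmatrix}
\]
is an orthogonal projector. We approximate $G^{1/2}$ by $GF_l$, where $F_0=I$ and $F_{l+1}=F_l(3I-GF_l^2)/2$ is the Newton--Schulz iteration.

The approximation is exact on the kernel of $G$. For an eigenvalue $g\in(0,1/4]$ of $G$, let $z_l$ be the corresponding eigenvalue of $G^{1/2}F_l$. Then $z_0=\sqrt g$, $z_{l+1}=z_l(3-z_l^2)/2\in(0,1)$, and
\[
\frac{1-z_{l+1}}{z_{l+1}}=\frac{1-z_l}{z_l}\cdot\frac{2-z_l-z_l^2}{3-z_l^2}\le\frac23\cdot\frac{1-z_l}{z_l}.
\]
Hence $\sqrt g\,(1-z_l)\le(2/3)^l$, which means $\|GF_l-G^{1/2}\|\le(2/3)^l$. Substituting $GF_l$ in $P$ gives $\hat P$ with $\tn{\hat P-P}\le2n(2/3)^l$.

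Apply Proposition~\ref{prop:core} with $N=n$ and $\eps=n^{-5}$, for which $l=\O(\log n)$ is enough. The reference sampler needs only $K$. Running it after a failure adds $\O(\eps Jn^3)=\O(1/n)$ to the expected cost.
\end{proof}

\begin{corollary}
Let $L$ be an $n\times n$ positive semidefinite matrix. The L-ensemble $p(X)\propto\det L_X$, and its restriction to any size $1\le m\le\operatorname{rank}L$, can be sampled exactly in expected depth $\O(\log^2n)$ and expected polynomial work.
\end{corollary}

\begin{proof}
Inverses and characteristic polynomials can be computed in depth $\O(\log^2n)$ and polynomial work \cite{Csanky}. The L-ensemble is $\DPP(I-(I+L)^{-1})$, so Corollary~\ref{cor:general} applies.

For the fixed-size case, compute the elementary symmetric polynomials $c_k$ of the eigenvalues of $L$, and put $z=c_{m-1}/c_m$. The L-ensemble of $zL$ has size $k$ with probability proportional to $z^kc_k$. By Newton's inequalities this sequence is log-concave, and its terms $m-1$ and $m$ are equal. It is therefore largest at $k=m$, and size $m$ has probability at least $1/(n+1)$.

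Draw $n+1$ samples in parallel, return the first of size $m$, and repeat if there is none. A batch succeeds with probability at least $1-1/e$. Its expected depth is $\O(\log^2n)$, because the sequential branches of all its samples have total expected cost $\O(1)$.
\end{proof}

These results are asymptotic. The constants in $J$ and $R$ are large, we have run no experiments, and we expect the samplers of \cite{BTA,Epperly} to remain faster at ordinary sizes. The gain in work needs fast matrix multiplication. With the schoolbook product the depth is unchanged, but our work bound per sample exceeds that of \cite{BTA} by a factor $\log^4m$.

Three questions remain. We have not analysed rounding errors, although the margins in the checks suggest that $\O(\log m)$ bits should suffice in a typical run. We do not know whether the logarithms can be removed from the work without increasing the depth. Finally, we prove no lower bound, and it is open whether a DPP can be sampled in less depth than is needed for a determinant.

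\end{document}
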